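# Counterfactual Transportability under Rank Preservation

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonparametric algorithm for counterfactual transportability succeeds only when each factor of the query refers to a single world and can be taken whole from a single dataset. Individual effects typically fail this test, and they are usually computed by assuming that mechanisms preserve the ranks of units. We determine what this assumption allows one to transport. Variables are real vectors with positive densities, and each mechanism is continuously differentiable, triangular and increasing in its noise. Latent confounding is arbitrary, each domain has its own acyclic diagram, and the input is any finite collection of observational and experimental distributions over all variables.

For non-nested counterfactuals given arbitrary factual evidence, we prove a necessary and sufficient condition for transportability when the dimensions of the variables are left unspecified. The condition is linear-algebraic, and an algorithm decides it in polynomially many arithmetic operations. Every failure is witnessed by two additive-noise models. For prescribed dimensions, we give an exact condition for unit-level queries when the diagrams share a causal order and their confounded components are cliques. With scalar variables, deciding this condition is ∀ℝ-complete.

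## 1. Introduction

Questions of harm, blame and personalized treatment concern particular units. One asks how this patient would have fared under another dose, or what fraction of a population a policy hurts. The experiments that bear on such questions are usually run elsewhere, in populations that share only some mechanisms with the one of interest.

Transportability theory describes when causal knowledge survives such a move (Pearl & Bareinboim, 2011; Bareinboim & Pearl, 2014; Lee et al., 2020; Correa & Bareinboim, 2020). Correa, Lee and Bareinboim (2022) extended it to counterfactuals. Their algorithm splits a query into factors, rejects any factor that mixes incompatible worlds, and looks for one dataset that supplies each remaining factor. The joint distribution of two potential outcomes is rejected even in a randomized trial. Their work leaves open what becomes transportable under further assumptions.

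A standard further assumption is *rank preservation*. It underlies nonseparable models in econometrics (Matzkin, 2003; Chesher, 2003), the changes-in-changes method (Athey & Imbens, 2006), and causal normalizing flows (Khemakhem et al., 2021; Javaloy et al., 2023). The closest identification results are the following.

- Chen and Du (2025) identify all counterfactuals of triangular monotone models without confounding. Tan et al. (2026) study a relaxation of monotonicity.
- With confounding, Torgovitsky (2015), Nasr-Esfahany et al. (2023) and Braun et al. (2026) treat particular diagrams under relevance or variability conditions.
- Saengkyongam and Silva (2020) combine single-variable experiments in one population under additive Gaussian noise.
- Drton et al. (2011) characterize global identifiability of linear Gaussian models from one distribution.

These results do not cover arbitrary diagrams across heterogeneous domains, where datasets can combine in a new way.

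**Example 1.1 (Three pathways, three sites).** The intensity $X$ of a coaching program affects three behaviors $W_i$. Each behavior affects a biomarker $M_i$, and the biomarkers affect an outcome $Y$:
$$X\to W_i\to M_i\to Y,\qquad i=1,2,3.$$
All variables are scalar, and every pair is confounded. Site $k\in\{1,2,3\}$ randomizes $X$ and $W_k$, and its mechanism for $M_k$ differs from that of the target. Nonparametrically, even $P^*(y\mid do(x))$ is not transportable.

Suppose the mechanisms are smooth and preserve ranks. Matching conditional quantiles at site $k$ gives the derivative $a_k(\mathbf v)$ of $Y$ with respect to $x$ for a unit in state $\mathbf v$, with $W_k$ held fixed. By the chain rule, $a_k$ is the sum of the contributions of the two other pathways. Hence, in the target,
$$\frac{dY}{dx}=\tfrac12\big(a_1(\mathbf v)+a_2(\mathbf v)+a_3(\mathbf v)\big).\tag{1}$$
The derivatives of $W_i$ and $M_i$ can be read at any site $k\ne i$. Integrating yields $Y_x$ for every unit of the target. No two sites suffice, and the mechanism of $Y$ need not be identified even from all three. ∎

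The weights in (1) solve a linear system indexed by the datasets. We show that linear algebra of this kind, combined with the confounding structure, settles the general problem. For the models of Section 2, our contributions are:

1. **Characterization.** We give a necessary and sufficient condition for transporting a non-nested counterfactual distribution given any factual evidence, with the dimensions of the variables unspecified (Theorem 4.1). The same condition is exact for additive-noise models.
2. **Algorithm.** We decide the condition in polynomially many arithmetic operations (Theorem 5.1).
3. **Prescribed dimensions.** For unit-level queries, when the diagrams share a causal order and their confounded components are cliques, we give an exact condition in each fixed dimension (Theorem 4.3). For scalar variables it is ∀ℝ-complete (Theorem 5.2).

As in Correa et al. (2022), transportability must hold for every model compatible with the diagrams. We assume neither genericity nor relevance of instruments. Leaving dimensions unspecified parallels their convention of leaving the finite ranges of the variables unspecified. A positive answer holds in every dimension, including for scalars.

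Section 2 defines the models, and Section 3 introduces the basic tool. Section 4 states the conditions, and Section 5 gives the algorithm. Proofs are in the appendices.

### 1.1. Preliminaries

A structural causal model (SCM) determines each variable in a set $\mathbf V$, with $|\mathbf V|=n$, from its parents and from mutually independent exogenous variables (Pearl, 2000). Its diagram $\mathcal G$ is acyclic. A directed edge permits one variable to be an argument of another's mechanism. A bidirected edge permits two mechanisms to share an exogenous variable. An exogenous variable used by only one mechanism is *private*.

We write $Pa$, $An$ and $De$ for parents, ancestors and descendants; the last two include their argument. The subgraph induced by $\mathbf S$ is $\mathcal G[\mathbf S]$. Its *c-components* are its connected components under bidirected edges, and $\mathbf S$ is *confounded* in $\mathcal G$ if there is exactly one.

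A distribution on $\mathbb R^d$ is *positive* if it has the same null sets as Lebesgue measure. The coordinatewise product of vectors is written $\odot$.

## 2. Rank-Preserving Models and Counterfactuals

A map $\mathbb R^d\to\mathbb R^d$ is *triangular* if it is a $C^1$ bijection whose $k$-th coordinate depends only on the first $k$ arguments and has positive derivative in the $k$-th. Triangular maps form a group.

**Definition 2.1 (Rank-preserving SCM).** Each variable $W$ takes values in $\mathbb R^{d_W}$, with a fixed order of coordinates, and satisfies
$$W=h_W(Pa(W),N_W).$$
The function $h_W$ is $C^1$, and $h_W(\mathbf{pa},\cdot)$ is triangular for every $\mathbf{pa}$. The noise $N_W\in\mathbb R^{d_W}$ is a function of the exogenous arguments of $W$, and the joint law of all noises is positive. The SCM is *additive* if each $h_W$ is a function of the parents plus $N_W$. ∎

The *rank function* $\rho_W(\mathbf v)=h_W(\mathbf{pa},\cdot)^{-1}(w)$ recovers the noise from a state $\mathbf v$, and it is $C^1$. Under $do(\mathbf x)$, a unit in state $\mathbf v$ would be in the unique state $\tilde{\mathbf v}$ satisfying
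$$\tilde{\mathbf v}_{\mathbf X}=\mathbf x,\qquad \rho_W(\tilde{\mathbf v})=\rho_W(\mathbf v)\quad\text{for all }W\notin\mathbf X.\tag{2}$$

## 3. Transporting Ranks Across Domains

Let $\mathcal E$ index the available datasets. Each is the distribution of $\mathbf V$ in some domain under some regime. Let $*$ denote the target without intervention. We call the elements of $\mathcal E^+=\mathcal E\cup\{*\}$ *environments* and put $s=|\mathcal E^+|$. Target observations, if available, form a separate element of $\mathcal E$.

**Definition 3.1 (Labelled diagrams and models).** Each environment $e$ has a diagram $\mathcal G^e$ and uses a *label* $m(e,W)$ for each variable $W$. A label $m$ belongs to one variable $V_m$ and has one parent set $Pa(m)$. Whether two labels are joined by a bidirected edge is the same in all environments that use both.

A *model* assigns to each environment a rank-preserving SCM compatible with its diagram, all with the same dimensions, such that:

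- (a) equal labels have equal functions $h_m$, and hence equal rank functions $\rho_m$;
- (b) a set of labels used by two environments has the same joint noise law in both. ∎

The selection diagrams of Correa et al. (2022) are a special case. Consider a dataset from a domain with discrepancy set $\Delta$, under an intervention on $\mathbf Z$. Variables in $\mathbf Z$ receive fresh labels without bidirected edges, variables in $\Delta\setminus\mathbf Z$ receive labels specific to the domain, and all others keep their target labels. Policies are themselves rank-preserving mechanisms. Atomic experiments at all values of $\mathbf Z$ are represented by randomizing $\mathbf Z$. Labels can also record mechanisms that sources share with each other but not with the target.

A *query* has the form $P^*(\mathbf Y_*\mid\mathbf O)$, where
$$\mathbf Y_*=(\mathbf Y_{1[\mathbf x_1]},\dots,\mathbf Y_{k[\mathbf x_k]}),\qquad \mathbf Y_j\cap\mathbf X_j=\emptyset,$$
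and $\mathbf O\subseteq\mathbf V$ is factual evidence. The query is *unit-level* if $\mathbf O=\mathbf V$.

**Definition 3.2 (Transportability).** A query is *transportable in dimensions* $(d_W)$ if any two models with these dimensions that agree on all datasets also agree on the query, for all $\mathbf x_1,\dots,\mathbf x_k$ and almost every $\mathbf o$. It is *transportable* if this holds for every choice of dimensions. ∎

Obstructions to nonparametric identification are described by subgraphs, such as hedges (Shpitser & Pearl, 2006) and thickets (Lee et al., 2019). Here the obstruction is a family of subspaces. Let $\mathbf 1_m\in\mathbb R^{\mathcal E^+}$ indicate the environments that use $m$.

**Definition 3.3 (Linear thicket).** Let $\mu$ be a label of $V$. Given subspaces $L(W)\subseteq\mathbb R^{\mathcal E^+}$ for $W\in\mathbf V$, write
$$\mathbf S_e=\{W:\ell_e\ne0\text{ for some }\ell\in L(W)\}.$$
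The family is a *linear thicket at* $\mu$ if:

- **(T1)** $L(V)=\operatorname{span}(\mathbf 1_\mu)$;
- **(T2)** $L(W)\subseteq\sum_{m:\,W\in Pa(m)}\mathbf 1_m\odot L(V_m)$ for every $W\ne V$;
- **(T3)** $\mathbf S_e$ is confounded in $\mathcal G^e$ for every dataset $e\in\mathcal E$ that uses $\mu$. ∎

By (T2) and acyclicity, every member of $\mathbf S_e$ has a directed path to $V$ in $\mathcal G^e[\mathbf S_e]$. In particular, $\mathbf S_e$ is empty if $e$ does not use $\mu$. The sum of two linear thickets at $\mu$ is again one, so there is a largest.

**Definition 3.4 (Ambiguity set).** The *ambiguity set* $\mathbf A(V)$ is the set $\mathbf S_*$ of the largest linear thicket at the target label of $V$. ∎

When a rank function is indexed by a variable, it refers to the target label.

**Lemma 3.1 (Transport of ranks).** *Let $\mathcal M$ and $\mathcal M'$ be models that agree on all datasets. For every $V$, the rank function $\rho'_V$ is a function of $(\rho_W)_{W\in\mathbf A(V)}$.* ∎

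**Example 3.1.** In Example 1.1, order the environments as $(1,2,3,*)$ and take the root $Y$. The largest thicket has $L(M_i)=\operatorname{span}(1,1,1,1)$. The spaces $L(W_1),L(W_2),L(W_3)$ are spanned by
$$(0,1,1,1),\qquad(1,0,1,1),\qquad(1,1,0,1),$$
respectively. A vector in $L(X)$ is a combination of these three. It must vanish at every site, because $X$ is randomized there. Hence $L(X)=0$ and $\mathbf A(Y)=\mathbf V\setminus\{X\}$. ∎

## 4. Counterfactual Transportability

Two things must be transported: the response of each unit, and the distribution of whatever the evidence leaves unknown about that unit. The next definition locates the unknown part. It adapts the ancestral components of Correa et al. (2021).

Ancestry now refers to $\mathcal G^*$. For $j\ge1$, let $\mathbf D_j$ be the ancestors of $\mathbf Y_j$ in $\mathcal G^*[\mathbf V\setminus\mathbf X_j]$. Put $\mathbf X_0=\emptyset$, $\mathbf D_0=An(\mathbf O)$ and $\mathbf D=\bigcup_{j\ge0}\mathbf D_j$. Variables in $\mathbf O$ are called *observed*, and the others *hidden*.

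**Definition 4.1 (Relevant set).** A hidden variable $S$ is a *seed* if, for some $j\ge1$, one of the following holds:

- (α) $S\in\mathbf D_j$ has a directed path to $\mathbf Y_j$, possibly of length zero, consisting of hidden variables of $\mathbf D_j$;
- (β) $S$ is a parent of a variable in $\mathbf O\cap\mathbf D_j\cap De(\mathbf X_j)$.

A *link* is a bidirected edge of $\mathcal G^*[\mathbf D]$, or a directed edge from a hidden variable into a variable of $\mathbf D_0$. The *relevant set* $\mathbf R$ consists of the seeds and all variables connected to them by links, ignoring directions. ∎

Every variable in $\mathbf D\setminus\mathbf D_0$ is a seed of type (α), and $\mathbf R$ is a union of c-components of $\mathcal G^*[\mathbf D]$. Without evidence, $\mathbf R=\mathbf D$. For a unit-level query, $\mathbf R=\emptyset$. We say that a dataset *hosts* a set of variables if it uses the target label of each of them.

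**Theorem 4.1 (Characterization).** *The query $P^*(\mathbf Y_*\mid\mathbf O)$ is transportable, with dimensions unspecified, if and only if:*

- *(i) $\mathbf A(V)\cap\mathbf X_j=\emptyset$ for every $j\ge1$ and every $V\in\mathbf D_j$; and*
- *(ii) every c-component $\mathbf C$ of $\mathcal G^*[\mathbf R]$ is hosted by some dataset and contains $\mathbf A(V)$ for all $V\in\mathbf C$.*

*If the condition fails, two additive models agree on all datasets and disagree on the query.* ∎

The theorem is therefore exact for every class between additive and rank-preserving models, such as location-scale models. Sufficiency for unit-level queries does not use Definition 3.1(b), so it allows the noise laws to change across domains.

**Example 4.1 (The role of evidence).** Let $X\to M\to Y$ with $M\leftrightarrow Y$. One source randomizes $X$ and has a different mechanism for $Y$. Another randomizes $M$. Then $\mathbf A(M)=\{M\}$ and $\mathbf A(Y)=\{Y\}$, so $P^*(Y_x\mid X,M,Y)$ is transportable. If $M$ is dropped from the evidence, it becomes a seed and $\mathbf R=\{M,Y\}$. No dataset hosts this set, so $P^*(Y_x\mid X,Y)$ is not transportable. ∎

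The linear algebra in the criterion is intrinsic to the problem. Extend Example 1.1 to any number of pathways and sites, described by a 0/1 matrix $H$. Site $e$ randomizes $X$. For each $i$ with $H_{ei}=0$, it also randomizes $W_i$ and has its own mechanism for $M_i$.

**Corollary 4.2 (Linear systems).** *In this design, for any prescribed dimensions, $P^*(Y_x\mid\mathbf V)$ is transportable if and only if the all-ones vector lies in the real row space of $H$.* ∎

### 4.1. Prescribed Dimensions

**Definition 4.2 (Weighting).** Let $\mu$ be a label of $V$. A *weighting at* $\mu$ in dimensions $(d_W)$ consists of the following data, for $W\ne V$:

- row vectors $\lambda_W\in\mathbb R^{1\times d_W}$, equal to zero unless $W\in Pa(\mu)$;
- matrices $B_{m,W}\in\mathbb R^{d_{V_m}\times d_W}$ for labels with $V_m\ne V$, equal to zero unless $W\in Pa(m)$.

Its *total coefficients* are the row vectors determined, by acyclicity, by
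$$C_e(W)=(\mathbf 1_\mu)_e\,\lambda_W+\sum_{Z\ne V}C_e(Z)\,B_{m(e,Z),W}\qquad(W\ne V,\ e\in\mathcal E^+).\tag{3}$$
The weighting is *confounded* if $\{V\}\cup\{W:C_e(W)\neq0\}$ is confounded in $\mathcal G^e$ for every dataset $e$ that uses $\mu$. ∎

**Theorem 4.3 (Prescribed dimensions).** *Suppose that all diagrams share a topological order, and that every c-component of every $\mathcal G^e$, $e\in\mathcal E$, is a bidirected clique. A unit-level query fails to be transportable in dimensions $(d_W)$ if and only if, for some $j\ge1$, $V\in\mathbf D_j$ and $X\in\mathbf X_j$, a confounded weighting in these dimensions at the target label of $V$ has $C_*(X)\ne0$. Failure is witnessed by additive models.* ∎

The clique condition holds, for instance, when nothing is assumed about confounding among the variables that are not intervened on.

### 4.2. Nested Queries

The sufficiency proof treats all intervention values simultaneously. So if $(Y_{x'z},Z_x)$ satisfies Theorem 4.1, then $Y_{x',Z_x}$ is transportable given the same evidence, and likewise for deeper nesting.

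The converse can fail. In the diagram $X\to Y$, $X\leftrightarrow Y$, setting $X$ to its own factual value returns the observed $Y$, although $(Y_x,X)$ is not transportable from target observations. We do not claim completeness for nested queries.

## 5. A Sound and Complete Algorithm

The largest thicket is found by shrinking subspaces until (T2) and (T3) hold.

**Algorithm 1** AMBIGUITY$(V)$

1. Set $\mu\leftarrow m(*,V)$, $L(V)\leftarrow\operatorname{span}(\mathbf 1_\mu)$, and $L(W)\leftarrow\mathbb R^{\mathcal E^+}$ for $W\ne V$.
2. For each $W\ne V$, set $L(W)\leftarrow L(W)\cap\sum_{m:\,W\in Pa(m)}\mathbf 1_m\odot L(V_m)$.
3. For each dataset $e$ using $\mu$, and each $W$ outside the c-component of $V$ in $\mathcal G^e[\mathbf S_e]$, set $L(W)\leftarrow\{\ell\in L(W):\ell_e=0\}$.
4. If a subspace changed in lines 2–3, go to line 2. Otherwise return $\mathbf S_*$.

**Algorithm 2** RANKTR$(\mathbf Y_*,\mathbf O)$

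1. Compute $\mathbf D_0,\dots,\mathbf D_k$ and $\mathbf R$.
2. Set $\mathbf A(V)\leftarrow$ AMBIGUITY$(V)$ for each $V\in\mathbf D$.
3. Return TRANSPORTABLE if (i) and (ii) of Theorem 4.1 hold, and FAIL otherwise.

When the algorithm succeeds, any model that reproduces the datasets gives the correct value of the query.

**Theorem 5.1 (Soundness and completeness).** *RANKTR succeeds if and only if the query is transportable with dimensions unspecified. It uses $O(n^4s^4+kn^2)$ rational arithmetic and graph operations. In the bit model, it can be run in randomized polynomial time with bounded error.* ∎

Fixing the dimensions changes the complexity. The class ∀ℝ consists of the problems reducible in polynomial time to deciding that a system of integer polynomial equations has no real solution. It contains coNP.

**Theorem 5.2 (Scalar variables).** *Under the hypotheses of Theorem 4.3, deciding whether $P^*(Y_x\mid\mathbf V)$ is transportable when all $d_W=1$ is ∀ℝ-complete. Hardness holds for ordinary selection diagrams over one causal diagram, with randomized experiments.* ∎

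## 6. Conclusions

Under rank preservation, a counterfactual can be assembled from datasets none of which shares all the mechanisms involved. Linear thickets describe what the data leave ambiguous (Lemma 3.1). With dimensions unspecified, they give a complete and efficient test for non-nested queries with factual evidence (Theorems 4.1 and 5.1). With scalar variables the test remains sound, while exact decision is ∀ℝ-hard (Theorem 5.2).

We have not obtained an exact condition for prescribed dimensions beyond Theorem 4.3, completeness for nested queries or counterfactual evidence, or closed-form estimands in general.

## A. Conditions for Transportability

### A.1. Transport of Ranks

The first lemma is a form of the classical uniqueness of triangular transport (Rosenblatt, 1952; Knothe, 1957).

**Lemma A.1.** *Split the coordinates of $\mathbb R^d$ into two blocks, possibly interleaved. Suppose a triangular map $T$ carries one positive law to another, and the blocks are independent under both laws. Then each coordinate of $T$ depends only on its own block.*

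*Proof.* Let $F_k$ and $G_k$ be the conditional distribution functions of coordinate $k$ given the earlier coordinates, under the two laws. They are strictly increasing, and they can be chosen to involve only the block of $k$. Since $T_{<k}$ is a bijection and $T_k$ increases in $x_k$,
$$G_k\big(T_k(x)\mid T_{<k}(x)\big)=F_k(x_k\mid x_{<k})$$
almost everywhere. By induction on $k$, the coordinate $T_k$ agrees almost everywhere with a function of its own block. By continuity, it depends only on that block. □

**Lemma A.2.** *Given a weighting at $\mu$, let $C(W)$ be the matrix with rows $C_e(W)$. The column spaces of these matrices, together with $\operatorname{span}(\mathbf 1_\mu)$ at $V$, satisfy (T1) and (T2). Every family satisfying (T1) and (T2) arises in this way, in suitable dimensions.*

*Proof.* Equation (3) reads
$$C(W)=\mathbf 1_\mu\lambda_W+\sum_{m:\,V_m\ne V}\operatorname{diag}(\mathbf 1_m)\,C(V_m)\,B_{m,W},$$
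which gives (T2). Conversely, choose matrices $C(W)$ whose columns span $L(W)$. Applying (T2) to each column provides $\lambda$ and $B$ satisfying this equation. Labels of $V$ other than $\mu$ contribute nothing, since $\mathbf 1_m\odot\mathbf 1_\mu=0$ for them. □

*Proof of Lemma 3.1.* For $e\in\mathcal E^+$, the map $\rho^e=(\rho_{m(e,W)})_W$ is triangular in a topological order of $\mathcal G^e$. So is $\Phi^e=\rho'^e\circ(\rho^e)^{-1}$. Write $W\prec_e Z$ if $W\ne Z$ and $\Phi^e_Z$ depends on the argument indexed by $W$. This relation is acyclic. We must show that $W\prec_*V$ implies $W\in\mathbf A(V)$.

*Step 1: confounding.* Fix a dataset $e$. Let $\mathbf S$ consist of $V$ and all $W$ with a chain $W\prec_e\dots\prec_eV$. Then $\Phi^e_{\mathbf S}$ depends only on arguments in $\mathbf S$, and it is triangular in them. Since the models agree on dataset $e$, it carries the law of $N_{\mathbf S}$ to that of $N'_{\mathbf S}$.

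Let $\mathbf C$ be the c-component of $V$ in $\mathcal G^e[\mathbf S]$. In both models, the noises of $\mathbf C$ and of $\mathbf S\setminus\mathbf C$ are independent. By Lemma A.1, no chain ending at $V$ leaves $\mathbf C$. So $\mathbf S$ is confounded.

*Step 2: derivatives are weightings.* Fix a state $\mathbf v$. Let $J_m$ be the invertible derivative of $\rho_m$ in its own variable. Let $B_{m,W}$ be the derivative of $h_m$ in $W$, evaluated at the parents in $\mathbf v$ and the noise $\rho_m(\mathbf v)$. These matrices depend on the label but not on the environment. Assembling them into block matrices gives $D\rho^e=J_e(I-B_e)$, where $J_e$ is block diagonal.

Let $\mu$ be any label, of a variable $Z$. For $e$ using $\mu$, define blocks $c_e(W)$ by
$$c_e=D\rho'_\mu\,(I-B_e)^{-1},$$
and put $c_e=0$ for other $e$. The derivative of $\Phi^e_Z$ in the argument indexed by $W$, at the point $\rho^e(\mathbf v)$, is $c_e(W)J_{m(e,W)}^{-1}$. So for $e$ using $\mu$ and $W\ne Z$, we have $W\prec_eZ$ exactly when $c_e(W)\ne0$ at some state.

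For such $e$, the blocks vanish outside the ancestors of $Z$, and $c_e(Z)=J'_\mu$. The identity $c_e=D\rho'_\mu+c_eB_e$ is then equation (3), with root $Z$ and
$$\lambda_W=\partial_W\rho'_\mu+J'_\mu B_{\mu,W}.$$
This expression does not depend on $e$, and it vanishes unless $W\in Pa(\mu)$. Thus each row of $c$, at each state, gives the total coefficients of a weighting at $\mu$.

Let $K^\mu$ be the sum, over all rows and states, of the corresponding families from Lemma A.2. It satisfies (T1) and (T2).

*Step 3: closure under chains.* Now let $\mu$ be the target label of $V$, and put $L(V)=\operatorname{span}(\mathbf 1_\mu)$. For $W\neq V$, let $L(W)$ be spanned by the products
$$k_1\odot\dots\odot k_r,\qquad k_i\in K^{m_{i-1}}(W_i).$$
Here $W_0=V$, $W_r=W$, consecutive $W_i$ are distinct, $m_0=\mu$, and $m_i$ is any label of $W_i$.

If such a product is nonzero at $e$, then $e$ uses $m_0,\dots,m_{r-1}$ and $W_r\prec_e\dots\prec_eW_0$. Conversely, each such chain in an environment using $\mu$ yields a product that is nonzero at $e$. Products ending at $V$ therefore vanish, and Step 1 gives (T3).

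To check (T2), let $p=k_1\odot\dots\odot k_{r-1}$, with $p=\mathbf 1_\mu$ if $r=1$. By (T2) for $K^{m_{r-1}}$,
$$p\odot k_r=\sum_{m:\,W\in Pa(m)}\mathbf 1_m\odot p\odot k^m,\qquad k^m\in K^{m_{r-1}}(V_m).$$
If $V_m\ne W_{r-1}$, then $p\odot k^m$ is a product ending at $V_m$, so it lies in $L(V_m)$. If $V_m=W_{r-1}$, then $\mathbf 1_m\odot k^m$ is a multiple of $\mathbf 1_m$, and $p\in L(V_m)$. In both cases the summand lies in $\mathbf 1_m\odot L(V_m)$.

So $L$ is a linear thicket, and its set $\mathbf S_*$ contains every $W\prec_*V$. □

### A.2. Sufficiency in Theorem 4.1

Assume (i) and (ii), and let $\mathcal M$ and $\mathcal M'$ agree on all datasets. Write $\Phi=\Phi^*$, so that $\rho'_V=\Phi_V(\rho_{\mathbf A(V)})$.

*Step 1: responses agree.* Let $\tilde{\mathbf v}$ solve (2) in $\mathcal M$ for $do(\mathbf x_j)$. By (i), $\rho'_V(\tilde{\mathbf v})=\rho'_V(\mathbf v)$ for all $V\in\mathbf D_j$. The parents of $\mathbf D_j$ lie in $\mathbf D_j\cup\mathbf X_j$, so these equations determine the counterfactual values of $\mathbf D_j$ in $\mathcal M'$. Hence $\mathbf Y_*=\Psi(\mathbf V)$, with the same function $\Psi$ in both models.

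*Step 2: the arguments of $\Psi$.* In both models, define $z_W=W$ for $W\in\mathbf D_0$, and $z_W=\rho_W(\mathbf V)$ for $W\in\mathbf D\setminus\mathbf D_0$. Here we always use the rank functions of $\mathcal M$. We claim that $\Psi$ is a function of $z_{\mathbf O\cup\mathbf R}$.

In world $j$, variables of $\mathbf D_0\setminus De(\mathbf X_j)$ keep their factual values. If such a variable is a hidden outcome, it is a seed. Every other $W\in\mathbf D_j$ is recomputed from $\rho_W(\mathbf V)$ and the values of its parents in world $j$. There are two cases.

- Suppose $W\notin\mathbf D_0$. Then $\rho_W(\mathbf V)=z_W$. Both $W$ and its hidden parents outside $\mathbf X_j$ are seeds of type (α).
- Suppose $W\in\mathbf D_0\cap De(\mathbf X_j)$. We show that all hidden members of $\{W\}\cup Pa(W)$ lie in $\mathbf R$. If $W$ is observed, its hidden parents are seeds of type (β). If $W$ is hidden, follow a directed path in $\mathbf D_j$ to $\mathbf Y_j$. Either the path is entirely hidden and $W$ is a seed, or the predecessor of its first observed vertex is a seed connected to $W$ by links. So $W\in\mathbf R$, and its hidden parents are linked to it.

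This proves the claim.

*Step 3: the conditional law of $z_{\mathbf R}$ agrees.* Let $\mathbf C$ be a c-component of $\mathcal G^*[\mathbf R]$. By (ii), $\rho'_{\mathbf C}=\Phi_{\mathbf C}\circ\rho_{\mathbf C}$ with $\Phi_{\mathbf C}$ triangular. Evaluating this identity on a dataset that hosts $\mathbf C$ shows that $\Phi_{\mathbf C}$ carries the target law of $N_{\mathbf C}$ to that of $N'_{\mathbf C}$.

Distinct c-components of $\mathcal G^*[\mathbf D]$ have independent noises. Therefore $\rho_{\mathbf R}(\mathbf V)$ has the same law in both targets. In each, it is independent of that model's own noises on $\mathbf D\setminus\mathbf R$, a subset of $\mathbf D_0$.

By a triangular change of variables, the density of $z_{\mathbf D}$ is $F_1F_2$ in $\mathcal M$ and $F_1F_2'$ in $\mathcal M'$. The common factor $F_1$ is the density of $N_{\mathbf R}$ at $\rho_{\mathbf R}$, times $\prod_{W\in\mathbf R\cap\mathbf D_0}\det J_W$. The second factor is the analogous expression for $\mathbf D\setminus\mathbf R$ in the respective model.

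By the definition of links, $F_1$ involves no hidden coordinate outside $\mathbf R$, while $F_2$ and $F_2'$ involve no hidden coordinate in $\mathbf R$. Given $\mathbf O$, the density of $z_{\mathbf R\setminus\mathbf O}$ is thus proportional to $F_1$ in both models. Steps 1 and 2 finish the proof. □

### A.3. An Undetectable Perturbation

Fix a confounded weighting at the target label $\mu$ of $V$, with $\lambda\ne0$. For $e$ using $\mu$, write $\mathbf S_e=\{V\}\cup\{W:C_e(W)\ne0\}$. By (3), $\mathbf S_e\ne\{V\}$. Call a label *active* if it equals $m(e,W)$ for some $e\in\mathcal E^+$ and $W\ne V$ with $C_e(W)\ne0$. No active label has $V$ as a parent.

Choose a positive density $q$ on $\mathbb R$ whose characteristic function vanishes outside $[-a,a]$, where $a>0$ is smaller than the absolute value of every nonzero entry of the $C_e(W)$. For example, average the density $(1-\cos ax)/(\pi ax^2)$ with its translate by $\pi/a$. If $\xi$ has independent coordinates with density $q$ and $C_e(W)\ne0$, then $C_e(W)\xi$ is uniform modulo $2\pi$.

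Call an additive model *adapted* if it has the following two properties.

- Each $W\ne V$ has a block of coordinates $\hat W$, of the dimension specified by the weighting. Under an active label $m$ of $W$,
$$\hat W=\sum_{Z\in Pa(m)}B_{m,Z}\hat Z+\xi_m,$$
where $\xi_m$ is private and has independent coordinates with density $q$.
- A private scalar $\eta$ enters the noise of $\mu$ only through an additive term $b\eta$, for a fixed vector $b$. Its density $p$ has a $\beta$-Lipschitz logarithm.

Put $\Theta=\sum_W\lambda_W\hat W$, a function of the parents of $V$. In every environment $e$ using $\mu$, equation (3) gives
$$\Theta=\sum_{W\ne V}C_e(W)\Big(\hat W-\sum_{Z\ne V}B_{m(e,W),Z}\hat Z\Big)=\sum_{W\in\mathbf S_e\setminus\{V\}}C_e(W)\,\xi_{m(e,W)}.\tag{4}$$
Let $\Theta_j$ be the value of $\Theta$ in world $j$ of the target, with world $0$ factual.

**Lemma A.3.** *Let $\mathcal M$ be adapted, and put $\varepsilon=s^{-n}/(4\beta)$. There is an additive model $\mathcal M'$ that agrees with $\mathcal M$ on all datasets and has the following property. Its target worlds are jointly distributed as those of $\mathcal M$, with $\eta$ replaced in world $j$ by $\eta+\zeta_j$, where*
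$$\zeta_j=\varepsilon(\cos\hat\Theta-\cos\Theta_j).$$
*Here $\hat\Theta$ is either $\Theta_0$ or an independent uniform angle. The first alternative occurs only if $\mathbf S_*$ is confounded in $\mathcal G^*$.*

The tree construction below is a continuous version of the parity construction of Shpitser and Pearl (2006). The additional difficulty is that one mechanism must serve many environments without knowing which one it is in.

*Proof.* Subtract $\varepsilon b\cos\Theta$ from $h_\mu$. We will replace $(\xi_m)$ and $\eta$ by dependent variables $(\xi'_m)$ and $\eta'$ that conceal this change.

*Patterns.* For a dataset $e$ using $\mu$, call $\{m(e,W):W\in\mathbf S_e\}$ a *pattern*. Let $\mathcal T$ be the set of patterns. Suppose an environment $e'$ contains the pattern of $e$, meaning that it uses all its labels. Then $C_e$ solves equation (3) for $e'$, so $C_{e'}=C_e$.

Consequently, each pattern $\tau$ has well-defined coefficients $C_\tau$, and each environment contains at most one pattern. Every dataset using $\mu$ contains exactly one. If the target contains one, then $\mathbf S_*$ is confounded in $\mathcal G^*$.

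*Exogenous variables.* For each $\tau$, choose a spanning tree of bidirected edges on its labels. Orient its edges, and place an independent uniform angle on each. Let $\alpha_{\tau,m}$ be the signed sum of the angles incident to $m$. These sums add to zero modulo $2\pi$, and any proper subfamily of them is independent and uniform.

Each active label, and also $\mu$, privately selects a uniformly random pattern. Suppose an active label $m$ selects $\tau\ni m$. It then draws $\xi'_m$ from the law of $\xi_m$ conditioned on
$$C_\tau(V_m)\,\xi_m\equiv\alpha_{\tau,m}\pmod{2\pi}.$$
Otherwise it draws $\xi'_m$ from the unconditioned law.

Let $\bar p$ be the average of $p(\cdot-\varepsilon\cos\theta)$ over a uniform angle $\theta$, and put $r_\tau=|\mathcal T|^{-|\tau|}$. If $\mu$ selects $\tau$, it sets $\theta=-\alpha_{\tau,\mu}$ and draws $\eta'$ from
$$\bar p+r_\tau^{-1}\big(p(\cdot-\varepsilon\cos\theta)-\bar p\big).\tag{5}$$
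This is a positive density, because $p(\cdot-\varepsilon\cos\theta)/\bar p\ge1-2\beta\varepsilon$ and $2\beta\varepsilon<s^{-n}\le r_\tau$. If $\mathcal T$ is empty, draw all the variables independently, with $\eta'\sim\bar p$. Exogenous variables are shared only along bidirected edges, so the construction respects every diagram.

*The resulting laws.* Fix an environment $e$, and condition on the selections of its labels. The angles read by active labels form a proper subfamily within each pattern, since $\mu$ belongs to every pattern. So the $\xi'_m$ are independent and have their original laws, whatever the selections. This settles environments that do not use $\mu$.

Suppose $e$ uses $\mu$. Consider the event that $e$ contains a pattern $\tau$ and all labels of $\tau$ select it. Outside this event, $\theta$ is uniform and independent of $\xi'$, so $\eta'$ has conditional density $\bar p$. If $e$ contains $\tau$, the event has probability $r_\tau$, and on it $\theta\equiv\Theta$ by (4).

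Averaging (5) over the selections gives the density of $\eta'$ conditional on $\xi'$. It is $p(\cdot-\varepsilon\cos\Theta)$ if $e$ contains a pattern, and $\bar p$ otherwise. In particular, the noise laws remain positive.

In the first case, $\eta'-\varepsilon\cos\Theta$ has density $p$ and is independent of $\xi'$. This proves agreement on all datasets. In the target, the two cases give the two alternatives for $\hat\Theta$. □

### A.4. Necessity in Theorem 4.1

We set all intervention values to zero. We build additive models by adding coordinates to variables, in the spirit of the range extensions of Huang and Valtorta (2008). New equations apply to target labels, and any coordinate left unspecified under a label is a private standard normal.

To *copy* a coordinate along a directed path means to give each later vertex a new coordinate, equal to that of its predecessor plus a private standard normal. Every coordinate thus receives its own independent noise with positive density, so the joint noise laws are positive.

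Whenever $\mathbf A(V)\ne\{V\}$, Lemma A.2 gives a confounded weighting with $\lambda\ne0$ and $\mathbf S_*=\mathbf A(V)$. We use this weighting in Lemma A.3.

**Case 1: condition (i) fails.** Let $V\in\mathbf D_j$ and $X\in\mathbf A(V)\cap\mathbf X_j$. Take an adapted model in which one coordinate of $V$ equals a logistic variable $\eta$. Copy this coordinate along a path in $\mathbf D_j$ to some $Y\in\mathbf Y_j$. Let $\mathcal M'$ be given by Lemma A.3.

The angle $\Theta_j$ does not involve $\xi_{m(*,X)}$. By (4), $\Theta_0$ is uniform modulo $2\pi$ given all the other exogenous variables. So each of $\Theta_0$ and $\hat\Theta$ is a uniform angle independent of $\Theta_j$. Both $\zeta_j-\zeta_0$ and $\zeta_j$ are therefore nonzero almost surely.

Let $Z$ be the copied coordinate of $Y_{\mathbf x_j}$. If the path contains an observed vertex, subtract from $Z$ the factual copied coordinate of the last such vertex. In $\mathcal M$, the statistic $Z$ is independent of $\mathbf O$. The laws of $\mathbf O$ are positive, so agreement on the query would force $Z$ to have the same law in both models.

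In $\mathcal M'$, however, $Z$ acquires the independent summand $\zeta_j-\zeta_0$ if the path has an observed vertex, and $\zeta_j$ otherwise. Adding an independent nonzero variable changes a law, as one sees from characteristic functions near zero. So the models disagree on the query.

The two remaining cases use a common construction.

**A Gaussian probe.** Form a directed acyclic graph with the following nodes and edges:

- a node $g_W$ and a root $\eta_W\to g_W$ for each $W\in\mathbf D$;
- a root $U_{WZ}$ pointing to $g_W$ and $g_Z$ for each bidirected edge of $\mathcal G^*[\mathbf D]$;
- an edge $g_Z\to g_W$ whenever $Z\to W$ in $\mathcal G^*$ and $W\in\mathbf D_0$.

Every directed acyclic graph carries a nondegenerate linear Gaussian model in which d-connected nodes have nonzero conditional covariance (Spirtes et al., 2000, Theorem 3.2). Choose such a model, centered and with standard normal roots. Make $g_W$ a coordinate of $W$, with the roots and the errors as exogenous variables.

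Call a node *readable* if it is a root adjacent to $g_S$ for a seed $S$ of type (α), or if it is $g_S$ itself for a seed of type (β).

**Claim A.4.** *Some linear combination $Z$ of readable nodes has $\kappa_W:=\operatorname{Cov}(Z,\eta_W\mid g_{\mathbf O})\neq0$ for every $W\in\mathbf R$.*

*Proof.* It suffices to find one readable node for each $W$, and then take a generic combination. If $W$ is a seed of type (α), take $\eta_W$. Otherwise, choose a shortest link path from a seed $S$ to $W$. All its vertices after $S$ lie in $\mathbf D_0$.

Translate the path to the probe, passing through the roots $U$, and append $\eta_W$. If $S$ has type (β), start at $g_S$. If $S$ has type (α) and lies in $\mathbf D_0$, prepend $\eta_S$. If $S\notin\mathbf D_0$, the first link is bidirected, and we start at its root $U$.

Directed links have hidden tails, so every observed node on the resulting path is a collider. Every collider is an ancestor of $g_{\mathbf O}$. The path is therefore d-connecting given $g_{\mathbf O}$. □

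Let $\ell(g_{\mathbf O})$ be the linear regression of $Z$ on $g_{\mathbf O}$. The residual $Z-\ell(g_{\mathbf O})$ is independent of $g_{\mathbf O}$. It is a linear combination of independent Gaussian exogenous variables, and the coefficient of $\eta_W$ in it is $\kappa_W$.

**Reading the probe.** We add further coordinates, separately for each readable node, using a large parameter $\Lambda$.

For type (α), give $S$ a coordinate equal to the readable root plus a private standard normal. Copy it along the hidden path to $\mathbf Y_j$. The outcome then reveals the root up to Gaussian noise, and $\mathbf O$ is unaffected.

For type (β), let $W\in\mathbf O\cap\mathbf D_j\cap De(\mathbf X_j)$ be a child of $S$. Choose a directed path from $\mathbf X_j$ to $W$ that meets $\mathbf X_j$ only at its start. Give the starting variable a coordinate distributed as $\mathcal N(\Lambda,1)$. Copy it as far as the predecessor of $W$, and call the coordinate there $T$. Give $W$ the coordinate
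$$\gamma(T-\Lambda/2)\,g_S+\Lambda N.\tag{6}$$
Here $N$ is a private standard normal, and $\gamma$ is smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Copy (6) along a path in $\mathbf D_j$ to $\mathbf Y_j$.

With probability tending to one as $\Lambda\to\infty$, the gate $\gamma$ equals $1$ in the factual world and $0$ in world $j$. Take the factual copy at the last observed vertex of the last path, and subtract the world-$j$ copy at its end. On that event, the result is the factual $g_S$ plus Gaussian noise that does not enter $\mathbf O$.

Combining these readings gives a linear statistic $\hat Z$ of $(\mathbf Y_*,\mathbf O)$. With probability tending to one, $\hat Z=Z+\Gamma$. The variable $\Gamma$ is centered Gaussian, possibly zero, with variance independent of $\Lambda$. It is independent of the probe and $\mathbf O$ jointly. Put
$$F=\exp\big(it(\hat Z-\ell(g_{\mathbf O}))\big).$$

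Apart from $g_{\mathbf O}$, the evidence depends on the probe only through the coordinates (6). Replacing (6) by $\Lambda N$ changes its joint law with the other exogenous variables by $o(1)$ in total variation. So the law of $(F,\mathbf O)$ is within $o(1)$ of a law under which $F$ and $\mathbf O$ are independent.

**Claim A.5.** *Let $P$ and $P'$ be laws of $(\mathbf Y_*,\mathbf O)$ with $P'\le2P$ and the same conditional law given $\mathbf O$. Suppose that the law of $(F,\mathbf O)$ under $P$ is within total variation $\delta$ of a product law. Then $|E'F-EF|\le4\delta$.*

*Proof.* Let $r(\mathbf O)\in[0,2]$ be the density ratio of the evidence, and let $c$ be the mean of $F$ under the product law. Then
$$E'F-EF=E\big[(r(\mathbf O)-1)(F-c)\big].$$
The integrand has modulus at most $2$, and it has mean zero under the product law. □

**Case 2: a c-component $\mathbf C$ of $\mathcal G^*[\mathbf R]$ has no host.** Let $\mathcal M$ be the probe with its readings. Place independent uniform signs on the edges of a bidirected spanning tree of $\mathbf C$, and let $\sigma_W$ be the product of the signs incident to $W$. In $\mathcal M'$, draw $\eta_W$ for $W\in\mathbf C$ from the density $\phi(\eta)(1+\sigma_W\tanh\eta)$, where $\phi$ is the standard normal density. The joint density of these variables is
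$$\prod_{W\in\mathbf C}\phi(\eta_W)\cdot\Big(1+\prod_{W\in\mathbf C}\tanh\eta_W\Big).$$

Every proper subfamily keeps its law, so the models agree on all datasets. Also $P'\le2P$ in the target. As $\Lambda\to\infty$, the difference $E'F-EF$ converges to a nonzero Gaussian factor times
$$\prod_{W\in\mathbf C}E\big[\tanh(\eta_W)\,e^{it\kappa_W\eta_W}\big].$$
This is nonzero for small $t\ne0$, since every $\kappa_W\ne0$. By Claim A.5, the models disagree on the query for large $\Lambda$.

**Case 3: (i) holds, but $\mathbf A(V)\not\subseteq\mathbf C$ for some $V$ in a c-component $\mathbf C$ of $\mathcal G^*[\mathbf R]$.** Choose $j\ge0$ with $V\in\mathbf D_j$. Every member of $\mathbf A(V)$ has a directed path to $V$ within $\mathbf A(V)$, and this set avoids $\mathbf X_j$. So $\mathbf A(V)\subseteq\mathbf D$. If $\mathbf A(V)$ were confounded in $\mathcal G^*$, it would lie in $\mathbf C$. Hence the angle $\hat\Theta$ of Lemma A.3 is independent.

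Add the blocks $\hat W$ to the probe and its readings. Give $\eta=\eta_V$ the density $p_\beta$ proportional to $e^{-x^2/2}$ for $|x|\le\beta$, and to $e^{-\beta|x|+\beta^2/2}$ elsewhere. Its logarithm is $\beta$-Lipschitz, and its total variation distance from $\phi$ is $O(e^{-\beta^2/2})$. The resulting model $\mathcal M$ is adapted. Let $\mathcal M'$ be given by Lemma A.3, and keep the same statistic $F$, with $t=1$.

By (i) and (4), $\Theta_j=\Theta_0$ whenever $V\in\mathbf D_j$. In the other worlds, the mechanism of $V$ does not affect the query. So the law $P'$ of $(\mathbf Y_*,\mathbf O)$ is obtained by adding $\zeta_0$ to $\eta_V$. The variable $\zeta_0$ is independent of the probe, symmetric, bounded by $2\varepsilon$, and has variance $\varepsilon^2$. In particular, $P'\le e^{2\beta\varepsilon}P\le2P$.

For fixed $\beta$,
$$\lim_{\Lambda\to\infty}(E'F-EF)=E\big[e^{i(Z-\ell(g_{\mathbf O})+\Gamma)}\big]\,\big(E\cos(\kappa_V\zeta_0)-1\big).$$
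As $\beta\to\infty$, the first factor tends to a positive constant. The second is asymptotic to $-\kappa_V^2\varepsilon^2/2$, which is a nonzero constant times $\beta^{-2}$. If the models agreed on the query, Claim A.5 would bound the limit by $O(e^{-\beta^2/2})$. So they disagree for large $\beta$ and then large $\Lambda$.

The three cases cover every failure of (i) or (ii). □

### A.5. Prescribed Dimensions

*Proof of Theorem 4.3.* Suppose no such weighting exists, and let two models in the given dimensions agree on all datasets. Fix $V\in\mathbf D_j$. Step 2 of the proof of Lemma 3.1 gives weightings in these dimensions at the target label of $V$. By Step 1 of that proof, their support in each dataset lies in the c-component of $V$. That component is a clique, so each weighting is confounded.

Hence $c_*(X)=0$ at every state, for every $X\in\mathbf X_j$. Thus $\rho'_V$ does not depend on $\rho_{\mathbf X_j}$, and Step 1 of Appendix A.2 proves transportability.

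Conversely, apply Case 1 of Appendix A.4 to the given weighting, taking $\hat W=W$ for $W\ne V$. The later vertices on the path from $V$ to $Y$ follow $V$ in the common order. They are not ancestors of $V$ in any environment, so none has an active label. We can therefore use their existing first coordinates for the copy, and the first coordinate of $V$ for $\eta$. The first coordinate of $Y_{\mathbf x_j}-Y$ is then zero in $\mathcal M$, while in $\mathcal M'$ it is $\zeta_j-\zeta_0$, which is nonzero almost surely. □

*Proof of Corollary 4.2.* Suppose the all-ones vector is not in the row space. Choose $a\in\ker H$ with $\sum_ia_i\ne0$. Define a scalar weighting at $Y$ as follows. Put $\lambda_{M_i}=1$. Give $W_i\to M_i$ coefficient $1$ under the target label and $0$ otherwise, and give $X\to W_i$ coefficient $a_i$. Then $C_e(W_i)=H_{ei}$ and $C_e(X)=0$ at every site, while $C_*(X)=\sum_ia_i\ne0$. Pad the weighting with zeros and apply Theorem 4.3.

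Now suppose the all-ones vector is in the row space. As in Example 3.1, for a thicket at $Y$, every vector in $L(X)$ has the form $(Ha,\sum_ia_i)$ with $Ha=0$. Such a vector is zero. For a thicket at the target label $\mu$ of $W_i$ or $M_i$, we have $L(X)\subseteq\operatorname{span}(\mathbf 1_\mu)$. Column $i$ of $H$ is nonzero, so some site uses $\mu$. That site randomizes $X$, and hence $L(X)=0$. Theorem 4.1 applies. □

## B. Algorithm

### B.1. Soundness and Completeness

*Proof of Theorem 5.1.* Every linear thicket at $\mu$ is contained in the initial family of Algorithm 1. Line 2 preserves this containment by (T2), and line 3 preserves it by (T3). At termination the family satisfies (T1)–(T3), so it is the largest thicket. Correctness follows from Theorem 4.1.

All subspaces have rational bases. Every pass except the last lowers their total dimension, so there are at most $ns+1$ passes. Labels of the same variable are used in disjoint sets of environments. Each variable therefore contributes at most $s$ basis vectors to a sum in line 2, and these can be found in $O(s^3)$ operations. Gaussian elimination completes a pass in $O(n^2s^3)$ operations. Over at most $n$ roots, the total is $O(n^4s^4)$. The sets $\mathbf D_j$ and $\mathbf R$ and condition (i) take $O(kn^2)$ operations, and condition (ii) takes $O(ns+n^2)$.

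For the bit model, we use the standard reduction modulo a random prime (Schönhage, 1979). A run of $T$ arithmetic operations starting from $0$ and $1$ produces numerators and denominators of absolute value at most $2^{2^{O(T)}}$. The nonzero ones have at most $2^{O(T)}$ prime factors in total. With high probability, a random prime with a sufficiently large $O(T)$ number of bits divides none of them. The run modulo that prime then takes the same branches as the exact run. □

### B.2. Scalar Variables

*Proof of Theorem 5.2.* Under the clique hypothesis, a weighting at $V$ is confounded exactly when $C_e(W)=0$ for every dataset $e$ and every $W$ outside the c-component of $V$. By Theorem 4.3, non-transportability is thus an existential statement over the reals of polynomial size. This gives membership in ∀ℝ.

For hardness, we reduce real solvability of polynomial equations (see Matoušek, 2014) to non-transportability. Encoding polynomial equations in a scalar linear network follows an idea from network coding (Dougherty et al., 2008).

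After introducing auxiliary unknowns, including copies and negated copies, we may assume the following form. The unknowns are $x_0=1,x_1,\dots,x_r$. Each equation either states that a sum of distinct unknowns is zero, or has the form $x_ix_j=x_l$.

*Sites.* Create one site for each linear equation. For each equation $x_ix_j=x_l$, create four sites $a,a',u,u'$, associated with $x_0,x_i,x_j,x_l$, respectively. Let $S_h$ consist of the linear equations containing $x_h$ and the other sites associated with $x_h$. Add one target experiment $e_0$. Every pair of variables below is confounded unless one of them is randomized.

Consider scalar weightings at the outcome $Y$. Regard $C(W)$ as a vector indexed by the sites, $e_0$ and $*$. The weighting is confounded exactly when $C(W)$ vanishes wherever $W$ is randomized. Write $\chi_S$ for the indicator vector of $S$, and use fresh copies of each gadget whenever it is needed.

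*Lines.* For a set $S$ of sites, create $W_S\to M_S\to Y$. At each site outside $S$, randomize $W_S$ and give $M_S$ its own mechanism. Then $C(W_S)$ can be any multiple of $\chi_{S\cup\{e_0,*\}}$, and nothing else.

These are the only mechanism differences apart from randomization. By (3), the vector of every variable introduced from now on is an arbitrary linear combination of its children's vectors, subject to vanishing where that variable is randomized.

Create $K_S$ with children $W_S$ and $W_\emptyset$, and randomize it in $e_0$. Its possible vectors are exactly the multiples of $\chi_S$.

*Products.* For each product equation, create $P$ with children $K_{\{a\}}$ and $K_{\{a'\}}$. Thus $C(P)=p\chi_{\{a\}}+p'\chi_{\{a'\}}$ for arbitrary $p,p'$. Create $Q$ with children $P$, $K_{\{a,u\}}$ and $K_{\{a',u'\}}$, and randomize it at $a$ and $a'$. Its possible vectors are exactly the multiples of $p\chi_{\{u\}}+p'\chi_{\{u'\}}$.

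*Treatment.* Give $X$ the children $W_{S_0}$, all $K_{S_h}$ for $h\ge1$, and all the variables $P$ and $Q$. Randomize $X$ at every site. Write the contributions of $W_{S_0}$ and $K_{S_h}$ to $C(X)$ as $y_0\chi_{S_0\cup\{e_0,*\}}$ and $y_h\chi_{S_h}$. Then $C_*(X)=y_0$.

Vanishing at a linear site says that $y$ satisfies the corresponding equation. Vanishing at $a,a',u,u'$ says that $(y_0,y_i)$ and $(y_j,y_l)$ are both multiples of $(p,p')$. If $y_0\ne0$, this forces $y_0y_l=y_iy_j$, so $y/y_0$ solves the system. Conversely, any solution $x$ is realized by $y=x$ and $(p,p')=(1,x_i)$.

Finally, for each variable $V\notin\{X,Y\}$, add a target experiment that randomizes every other variable. It forces $\lambda=0$ in every confounded weighting at the target label of $V$. It does not use the target label of $Y$, so it leaves the weightings at $Y$ unconstrained.

The construction has polynomial size and satisfies the hypotheses of Theorem 4.3. By that theorem, $P^*(Y_x\mid\mathbf V)$ is transportable with scalar variables if and only if the system has no real solution. □
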